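# Approximating Equilibrium Network Flows from $\tilde O(\sqrt m)$ Labels When a Shared Monotone Law Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow in a physical network is conserved at the nodes and tied to nodal potentials by a constitutive law. Implicit flow networks learn this law from labeled edges, which raises the question of how many labels are needed. We answer this question up to logarithmic factors when the graph, edge weights, and nodal demands are known, and all $m$ edges share an unknown law that is assumed only to be nondecreasing. Given a bound on the mean absolute flow, $\tilde O(\sqrt m)$ random labels predict all but a fixed fraction of the edges to within a fixed fraction of that bound, on every connected network. The hidden factors are logarithmic in $m$ and in the ratio of the extreme weights. The guarantee covers every equilibrium that obeys the bound and fits the labels, whatever the size or slope of the model behind it. Some networks require $\Omega(\sqrt m)$ labels even when the labels are exact and adaptively chosen, whereas conservation alone can require $\Omega(m)$. Our results concern the number of labels; we do not give a polynomial-time training algorithm.

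## 1 Introduction

Power grids and water systems have many more edges than flow meters, so most of their flows must be inferred. Conservation of mass is the first tool for this inference [2, 3, 4]. It leaves one degree of freedom per independent cycle, and in a meshed network the number of independent cycles is proportional to the number of edges $m$.

Smith, Seccamonte, Swami, and Bullo [1] proposed a second principle: the flows obey *some* increasing constitutive relationship (CR), which need not be known. Their implicit flow network (IFN) learns the CR from labeled edges. In their experiments, it comes close to its best accuracy with a tenth of the edges labeled. Their theory covers evaluation and differentiation of the layer, and it does not address why few labels should be enough.

It is not clear that they should be. An increasing function can be adjusted separately at each of the $m$ flow values, so it has as many free parameters as there are edges. Furthermore, a small change in the law acts on all edges at once, and the network can collect these effects into a large change in flow. The basic question is therefore how much information is contained in the bare *existence* of a CR. We show that, at fixed accuracy, it reduces the worst-case number of labels from order $m$ to order $\sqrt m$, up to logarithmic factors.

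### 1.1 Contributions

We study connected networks with known weights and demands, a known bound on the total absolute flow, and an unknown nondecreasing law shared by the edges. Our contributions are (i) a proof that these flows have fat-shattering dimension $\tilde O(\sqrt m)$ at any fixed multiple of the mean-flow bound, for every topology; (ii) a resulting guarantee for every IFN that obeys the flow bound and fits random labels; (iii) lower bounds which, for unit weights and bounded label noise, match this guarantee up to logarithmic factors in the network size, the tolerance, and the fraction of mispredicted edges; and (iv) a proof that, for bounded flows, unit weights, and fixed accuracy, a slope ratio of at most $\kappa$ gives worst-case label complexity $\tilde\Theta(\sqrt{\min\{\kappa,m\}})$. The upper bounds also allow several types of edges and, at an additive cost, errors in both physical laws. The main tool is (v) a compression theorem for optimal flows under perturbed demands, which needs no bound on the curvature of the costs.

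### 1.2 Related Work

**Network Flow Estimation** The closest earlier guarantee that we know is due to Jia et al. [2], who recover a conserved flow exactly from $m-|\mathcal V|+1$ suitably placed labels. Later work learns regularizers [3], learns corrections in the cycle space [4], and selects sensors [5]. The model studied here is that of [1]. We know of no earlier bound sublinear in $m$ for an unrestricted monotone law.

**Inverse Optimization** Equilibrium flows minimize a convex cost [1, Theorem 3.1], so learning the CR is an inverse optimization problem. Costs can be estimated nonparametrically from observed equilibria [6], and minimizing the prediction loss is NP-hard for general convex programs [7]. Fatemi et al. [8] prove tight rates in terms of the number of parameters and the number of fully observed decisions. We observe only a few coordinates of a single equilibrium, and the number of parameters is unrestricted.

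**Combinatorial Tools** The facts about residual graphs that we use are classical [9], as is the link between symmetric convex costs and the distribution of flow values [10]. Our procedure of moving chips toward a root is inspired by reduced divisors and linear systems on graphs [11, 12]. Counting grid cells through coordinate projections is a theme of [13]. The passage from fat-shattering dimension to prediction is standard [14, 15, 16].

### 1.3 Preliminaries and Notation

A *network* consists of a connected graph $G=(\mathcal V,\mathcal E)$ with $m$ oriented edges, weights $a\in\mathbb R^{\mathcal E}_{>0}$, and demands $u\in\mathbb R^{\mathcal V}$. Parallel edges are allowed and loops are not. We write $[a]=\operatorname{diag}(a)$ and $\alpha=a_{\max}/a_{\min}$. The incidence matrix $B$ has entry $1$ at the head and $-1$ at the tail of each edge, and we call $Bf$ the *divergence* of $f$. Standard basis vectors are written $\mathbb 1_e$ and $\mathbb 1_v$. The symbol $C$ and the notation $O(\cdot)$ refer to absolute constants, and a tilde hides logarithmic factors.

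A family $\mathcal A\subset\mathbb R^{\mathcal E}$ *$\gamma$-shatters* a set $S\subset\mathcal E$ if there is $\bar f\in\mathbb R^S$ such that, for each $\tau\in\{-1,1\}^S$, some $f\in\mathcal A$ satisfies $\tau_e(f_e-\bar f_e)\ge\gamma$ for all $e\in S$. The largest size of such a set is the *fat-shattering dimension* $\operatorname{fat}_\gamma(\mathcal A)$.

## 2 Label Complexity of Equilibrium Flows

We keep the two equations that define an IFN and remove its restrictions on the flow function. We also let each edge have one of $q$ known types, such as pipes and valves. The model of [1] has $q=1$.

**Definition 2.1** (Equilibrium Flows). A *law* $h$ assigns a nondecreasing function $\mathbb R\to\mathbb R$ to each edge type, and acts on vectors in $\mathbb R^{\mathcal E}$ entry by entry. For $0\le\rho\le M$, the class $\mathcal F(M,\rho)$ consists of all $f\in\mathbb R^{\mathcal E}$ such that

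1. $\|f\|_1\le M$, and

2. for some law $h$ and some potentials $x\in\mathbb R^{\mathcal V}$,

$$\|Bf-u\|_1+\|f-[a]h(B^\top x)\|_1\le\rho. \tag{1}$$

A flow satisfying (1) with $\rho=0$ is an *exact equilibrium*.

Laws may have flat pieces, jumps, and unbounded slopes. The definition thus includes the Hazen-Williams law, one-way edges, and saturating edges. It includes lossless AC flows whose angle differences $B^\top x$ lie in $[-\pi/2,\pi/2]$. Every IFN output of norm at most $M$ belongs to $\mathcal F(M,0)$.

### 2.1 Upper Bounds

For a tolerance $0<\gamma\le M$, define

$$\ell=1+\ln\frac{m\alpha M}{\gamma},\qquad \Gamma=\ell\sqrt{\frac{qM}{\gamma}}+\frac{\rho}{\gamma}. \tag{2}$$

**Theorem 2.2** (Dimension of Equilibrium Flows). *For every network, all $0\le\rho\le M$, and all $0<\gamma\le M$,*

$$\operatorname{fat}_\gamma\big(\mathcal F(M,\rho)\big)\le C\,\Gamma .$$

If $\gamma=\epsilon M/m$ is a fraction $\epsilon$ of the mean-flow bound, with $q=1$ and $\rho=0$, then $\Gamma=\tilde O(\sqrt{m/\epsilon})$. The term $\rho/\gamma$ cannot be removed. On a path with $u=0$, flows equal to $\pm\gamma$ on $\min\{m,\lfloor\rho/2\gamma\rfloor\}$ edges and zero elsewhere satisfy (1) with a linear law.

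Now suppose that we observe labels $y_1,\dots,y_N$ on edges $e_1,\dots,e_N$. Given $\beta\in(0,1)$, we say that $f$ *fits* the labels if $|f_{e_i}-y_i|\le\gamma$ for all but at most $\beta N/4$ indices $i$.

**Theorem 2.3** (Prediction from Few Labels). *Consider any network, any $f^*\in\mathcal F(M,\rho)$, and $0<\gamma\le M$. Then both statements below hold.*

1. *Let $e_1,\dots,e_N$ be drawn independently from any distribution $\pi$ on $\mathcal E$, let $\beta,p\in(0,1)$, and suppose that*

$$N\ge \frac{C}{\beta}\Big(\ell^2\,\Gamma+\ln\frac1p\Big). \tag{3}$$

   *With probability at least $1-p$, for all labels that $f^*$ fits, every $\hat f\in\mathcal F(M,\rho)$ that fits them satisfies*

$$\pi\{e:|\hat f_e-f^*_e|>4\gamma\}\le\beta .$$

2. *Suppose instead that edges arrive in an arbitrary order, and each label is revealed, with error at most $\gamma$, after a prediction is made. There is a predictor, not depending on $f^*$, whose error exceeds $3\gamma$ at most $C\ell^2\Gamma$ times.*

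By Markov's inequality, a flow fits the labels whenever its training RMSE is at most $\gamma\sqrt\beta/2$. Statement 1 therefore applies to the loss used in [1]. It does not depend on the width of the perceptron, its slope constraints, or the training method. It also does not require the law to be identifiable.

### 2.2 Lower Bounds

We say that an estimator *fails* if its error exceeds $4\gamma$ on more than $\beta m$ edges.

**Theorem 2.4** (Necessary Labels). *Let $0<\gamma,\beta\le1/40$ and $m\ge40/\beta$, and put*

$$k=\Big\lfloor\tfrac1{40}\min\big\{\beta m,\sqrt{m/\gamma}\big\}\Big\rfloor .$$

*There is a network with $m$ edges, unit weights, and one edge type, together with a family of exact equilibria in $[0,1]^{\mathcal E}$, having the properties below. Each member comes from a smooth, odd law whose slope is bounded above and away from zero.*

1. *The family $5\gamma$-shatters $k$ edges.*

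2. *Every estimator that reads at most $k/2$ exact labels, even adaptively, fails on some member with probability at least $1/2$.*

3. *Labels can be perturbed by at most $\gamma$ so that every estimator given at most $k/(68\beta)$ uniformly random labels fails on some member with probability at least $1/4$.*

For the upper bound in the same setting, apply Theorem 2.3 with $M=m$. Alternatively, $O(m\ln(1/\beta))$ uniform labels reach all but a fraction $\beta$ of the edges with probability at least $4/5$. Thus, for unit weights, one edge type, exact equilibria in $[-1,1]^{\mathcal E}$, and label errors at most $\gamma$, the worst-case number of uniform labels needed for success probability $4/5$ is

$$\tilde\Theta\left(\min\left\{m,\ \frac1\beta\sqrt{\frac m\gamma}\right\}\right) \tag{4}$$

throughout the parameter range of Theorem 2.4.

## 3 Comparison with Other Physical Priors

Conservation alone can require $\Omega(m)$ labels. Take $\lfloor m/3\rfloor$ triangles sharing one node, each with an independent circulation $\pm1$. A label says nothing about the other triangles.

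In the other direction, [1] assumes that $d_{\min}\le h'\le d_{\max}$ in order to obtain a contraction. We can determine what this assumption is worth statistically.

**Theorem 3.1** (Value of a Slope Constraint). *Fix $\gamma=\beta=1/40$. Consider networks with $m$ edges, unit weights, and one edge type. Consider exact equilibria in $[-1,1]^{\mathcal E}$ whose laws satisfy $h(0)=0$ and $0<d_{\min}\le h'\le d_{\max}\le\kappa d_{\min}$. Let $N^*(m,\kappa)$ be the least number of uniformly random labels, with errors at most $\gamma$, for which every such network has an estimator with worst-case failure probability at most $1/5$. For $m,\kappa\ge C$,*

$$C^{-1}\sqrt{\min\{\kappa,m\}}\ \le\ N^*(m,\kappa)\ \le\ C\min\big\{\sqrt\kappa,\ \sqrt m\,\ln^3m\big\}.$$

The bound $\sqrt\kappa$ comes from a routine perturbation argument and diverges as the constraint is relaxed. Theorem 2.2 shows that the true complexity stops growing, up to logarithmic factors, once $\kappa$ reaches order $m$. Table 1 summarizes the comparison.

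| Prior knowledge | Worst-case labels |
|---|---|
| Conservation | $\Theta(m)$ |
| Conservation and existence of a shared monotone CR | $\tilde\Theta(\sqrt m)$ |
| The above, with $h(0)=0$ and slope ratio at most $\kappa$ | $\tilde\Theta(\sqrt{\min\{\kappa,m\}})$ |

Table 1: Label complexity at fixed accuracy, for unit weights and flows in $[-1,1]^{\mathcal E}$.

## 4 Compressing Equilibrium Flows

The proof of Theorem 2.2 begins by rounding the values of the law to relative precision $\delta$. The rounded law has $\tilde O(q/\delta)$ steps, and the rounded flow is an equilibrium for demands that differ from $u$ by roughly $\delta M$ in total. This perturbation may be spread over all of the nodes. We show that it nevertheless contributes only $O(\delta M/\gamma)$ to the dimension. Balancing the two contributions produces the square root.

We work with integer flows measured in a very small unit. Fix real numbers $\xi_e$ that, together with $1$, are linearly independent over $\mathbb Q$. The tie-breaking cost $w(g)=\sum_e(g_e-\xi_e)^2$ is then injective on $\mathbb Z^{\mathcal E}$.

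**Definition 4.1** (Cost System). A *cost system of rank $K$* is a map $H:\mathbb Z^{\mathcal E}\to\mathbb Z^K$ with $\|H(g)\|_\infty\le\|g\|_1$. A cost $c=\theta^\top H+w$, with $\theta\in\mathbb R^K$, is *admissible* if

1. $c$ is injective on $\mathbb Z^{\mathcal E}$, and

2. $c(g)=\sum_ec_e(g_e)$, where each $c_e$ has strictly increasing increments.

An integer flow is *$c$-optimal* if it minimizes $c$ among integer flows with the same divergence. It is *optimal* if it is $c$-optimal for some admissible $c$.

In our application, $H$ is a coarse summary of the histogram of the flow values.

**Theorem 4.2** (Rounding). *For every network, $0<\delta\le1$, and $0<\eta\le M$, there is a cost system of rank*

$$K\le Cq\delta^{-1}\big(1+\ln(\alpha M/\eta)\big)$$

*with the following property. For every law $h$ and every $\tilde f=[a]h(B^\top x)$ with $\|\tilde f\|_1\le2M$, some optimal flow $g$ satisfies $\|\eta g-\tilde f\|_1\le2\delta M+2m\eta$.*

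**Theorem 4.3** (Compression). *Consider a cost system of rank $K$ and a set $S$ of $k\ge1$ edges. Let $b\in\mathbb Z^{\mathcal V}$ have sum zero, let $A\ge0$, and let $L$ be a positive multiple of $2^{15}$. There is a set $\mathcal C\subset\mathbb Z^{\mathcal E}$ with*

$$|\mathcal C|\le e^{k/16}\,(2A+2m^2L+1)^K \tag{5}$$

*such that every optimal flow $g$ with $\|g\|_1\le A$ and $\|Bg-b\|_1\le2^{-28}kL$ is within $L$ of some member of $\mathcal C$ on every edge of $S$.*

To prove Theorem 4.3, we represent the demand perturbation by chips and place a randomly shifted grid of spacing $L$ on each edge of $S$. Chips move toward a root along shortest paths, which preserves optimality, but no flow on $S$ may cross a grid point. When the chips stop, each pile outside the root is blocked by its own edge. Specifying the size of a pile costs a factor proportional to $L$. The blocking edge must lie exactly on its grid, an event of probability $1/L$. These factors cancel, so the count does not pay for the fine unit of flow at each pile.

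## 5 Conclusion

We have shown that an unknown monotone law shared by the edges reduces the worst-case number of labels for approximate flow prediction from order $m$ to order $\sqrt m$, up to logarithmic factors. Given the weights, demands, and a bound on total flow, the guarantee holds on every connected topology and requires no regularity of the law.

The results have several limitations. We do not show how to find a fitting equilibrium in polynomial time. Our constants are far too large to give numerical guarantees for the benchmarks in [1], and the lower bounds use specially constructed networks. Errors in the weights or demands are covered only through $\rho$, so the square-root rate requires $\rho=\tilde O(M/\sqrt m)$. Finally, the compression argument relies on paths in a graph, and we do not know how far it extends to simplicial complexes or general lossy flows.

## References

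[1] K. D. Smith, F. Seccamonte, A. Swami, and F. Bullo. Physics-informed implicit representations of equilibrium network flows. *NeurIPS*, 2022.

[2] J. Jia, M. T. Schaub, S. Segarra, and A. R. Benson. Graph-based semi-supervised & active learning for edge flows. *KDD*, 2019.

[3] A. Silva, F. Kocayusufoglu, S. Jafarpour, F. Bullo, A. Swami, and A. Singh. Combining physics and machine learning for network flow estimation. *ICLR*, 2021.

[4] E. Demirci, F. Bullo, A. Swami, and A. Singh. FlowSymm: Physics aware, symmetry preserving graph attention for network flow completion. arXiv:2601.22317, 2026.

[5] A. Burudgunte and A. Silva. Sensor placement for learning in flow networks. arXiv:2401.02438, 2024.

[6] D. Bertsimas, V. Gupta, and I. C. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. *Mathematical Programming*, 2015.

[7] A. Aswani, Z.-J. Shen, and A. Siddiq. Inverse optimization with noisy data. *Operations Research*, 2018.

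[8] P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

[9] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[10] A. F. Veinott. Least $d$-majorized network flows with inventory and statistical applications. *Management Science*, 1971.

[11] M. Baker and S. Norine. Riemann-Roch and Abel-Jacobi theory on a finite graph. *Advances in Mathematics*, 2007.

[12] C. Haase, G. Musiker, and J. Yu. Linear systems on tropical curves. *Mathematische Zeitschrift*, 2012.

[13] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 2006.

[14] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

[15] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

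[16] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[17] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

# A Proofs

## A.1 Proof of Theorem 2.2

We use Theorems 4.2 and 4.3, which are proved independently in A.5 and A.6. Suppose that $S$ is $\gamma$-shattered, with $|S|=k\ge1$, thresholds $\bar f$, and witnesses $f^\tau$. Witnesses for opposite sign vectors differ by at least $2k\gamma$ in the 1-norm, so $k\le M/\gamma$. Put

$$\delta=\ell\sqrt{q\gamma/M}.$$

If $\delta>1$, then $k\le\delta M/\gamma\le\Gamma$ and we are done. Otherwise, set

$$L=2^{15}m,\qquad\eta=\frac{\gamma}{8L},\qquad\Delta=\rho+4\delta M .$$

Note that $m\eta\le\gamma\le\delta M$ and $\Delta\le5M$.

By (1), each $f^\tau$ is within $\rho$ in the 1-norm of a vector $[a]h(B^\top x)$, whose norm is therefore at most $2M$. Theorem 4.2 gives a single cost system of rank $K=O(q\ell/\delta)$ and optimal flows $g^\tau$ with

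$$\|\eta g^\tau-f^\tau\|_1\le\Delta .$$

In particular, $\|g^\tau\|_1\le A:=6M/\eta$. Fix one sign vector $\tau_0$ and let $b=Bg^{\tau_0}$. Since $\|Bz\|_1\le2\|z\|_1$ for every $z$, and $\|Bf^\tau-u\|_1\le\rho$,

$$\|Bg^\tau-b\|_1\le\frac{4\Delta+2\rho}{\eta}\le\frac{48L\Delta}{\gamma}. \tag{6}$$

If $k\le2^{34}\Delta/\gamma$, then $k=O(\Gamma)$. Suppose that $k$ is larger. Then (6) is at most $2^{-28}kL$, and Theorem 4.3 applies to every $g^\tau$. For each $\tau$, some $g'\in\mathcal C$ satisfies

$$\sum_{e\in S}|\eta g'_e-f^\tau_e|\le\Delta+k\eta L\le\frac{k\gamma}{4}.$$

The sign vector of $(\eta g'_e-\bar f_e)_{e\in S}$, with zero counted as positive, therefore differs from $\tau$ in at most $k/4$ positions. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ sign vectors. Hence $|\mathcal C|\ge e^{k/8}$, and (5) yields

$$k\le16K\ln(2A+2m^2L+1)=O\!\left(\frac{q\ell^2}{\delta}\right)=O\!\left(\ell\sqrt{qM/\gamma}\right).$$

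## A.2 Proof of Theorem 2.3

We use the following form of the covering theorem of [14]; see [15, Theorem 12.8]. If $\mathcal A\subset[-M,M]^m$, $0<\gamma\le M$, and $\operatorname{fat}_{\gamma/4}(\mathcal A)\le d$ with $d\ge1$, then $\mathcal A$ is covered by at most $\exp\big(Cd\,(1+\ln(mM/\gamma))^2\big)$ sup-norm balls of radius $\gamma$. By Theorem 2.2, $\mathcal F(M,\rho)$ has such a cover whose set of centers $\mathcal N$ satisfies $\ln|\mathcal N|=O(\ell^2\Gamma)$.

For statement 1, call $z\in\mathcal N$ *bad* if the set $\{e:|z_e-f^*_e|>3\gamma\}$ has probability greater than $\beta$. For a fixed bad center, the Chernoff bound shows that at most $\beta N/2$ samples land in this set with probability at most $e^{-\beta N/8}$. By (3), with probability at least $1-p$ this happens for no bad center.

On that event, suppose that $\hat f$ and $f^*$ both fit the labels, and let $z$ be a center within $\gamma$ of $\hat f$. Then $|z_{e_i}-f^*_{e_i}|\le3\gamma$ for all but at most $\beta N/2$ indices, so $z$ is not bad. The triangle inequality gives the claim.

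For statement 2, use the halving strategy [16]. Keep the centers that are within $2\gamma$ of every label seen so far, and predict their median on the new edge. A center within $\gamma$ of $f^*$ is never discarded. If the error exceeds $3\gamma$, then the median is more than $2\gamma$ from the label, so at least half of the remaining centers are discarded. This can occur at most $\log_2|\mathcal N|$ times.

## A.3 Proof of Theorem 2.4

The hypotheses give $k\ge1$. Put

$$\nu=10\gamma,\qquad Q=\max\{5,\lceil100k\gamma\rceil\},\qquad P=\lceil16\beta m/k\rceil .$$

Then $16\beta m\le kP\le17\beta m\le m/2$ and $2kQ\le10k+200k^2\gamma\le m/2$.

The network has a central node $o$ and $k$ gadgets. Gadget $j$ consists of $Q$ parallel edges from $o$ to a node $v_j$, a directed path of $P$ edges from $v_j$ to a node $v_j'$, and $Q$ parallel edges from $o$ to $v_j'$. Add pendant edges with zero flow until there are $m$ edges.

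For $\tau\in\{1,2\}^k$, give each path edge of gadget $j$ the flow $\nu\tau_j\le1/2$. Give each edge of its first and second bundle, respectively, the flow

$$\mu_j=\frac12+\frac\nu Q(5j-5+\tau_j),\qquad\mu_j'=\frac12+\frac\nu Q(5j-\tau_j).$$

Then $1/2<\mu_1<\mu_1'<\mu_2<\dots<\mu_k'\le1$. Changing $\tau_j$ adds a circulation, so all of these flows have the same divergence. We take this divergence as $u$.

We construct the inverse law $\phi=h^{-1}$. Set $\phi(y)=y$ on $[0,1/2]$, and prescribe

$$\phi(\mu_j)=\tfrac12+3jP\nu,\qquad\phi(\mu_j')=\tfrac12+(3j+\tau_j)P\nu .$$

Starting from $1/2$, consecutive arguments differ by between $\nu/Q$ and $4\nu/Q$, and their values differ by between $P\nu$ and $3P\nu$. Each secant slope $s$ therefore lies in $[1,3PQ]$. On the corresponding interval, take $\phi'=1+(s-1)\psi$, where $\psi$ is a smooth bump supported in the interior, with mean $1$ and values in $[0,2]$. Continue with slope $1$ after $\mu_k'$, and extend $\phi$ as an odd function. Then $\phi$ is smooth and

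$$1\le\phi'\le6PQ. \tag{7}$$

Since $\phi(\mu_j)+P\phi(\nu\tau_j)=\phi(\mu_j')$, all routes from $o$ to $v_j'$ have the same total potential difference. Thus $\phi(f)=B^\top x$ for some $x$, and $f$ is an exact equilibrium.

Choosing one path edge from each gadget proves statement 1.

For statement 2, draw $\tau$ uniformly. A label depends on at most one coordinate of $\tau$. Conditional on the estimator's randomness and its observations, the coordinates of the unqueried gadgets remain independent and uniform, and there are at least $k/2$ of them. The two possible path flows differ by $10\gamma$. In each unqueried gadget, at least one value of $\tau_j$ therefore makes the error exceed $4\gamma$ on at least $P/2$ edges. With probability at least $1/2$, this occurs in at least half of the unqueried gadgets. The number of wrong edges is then at least $kP/8\ge2\beta m$. Averaging over $\tau$ gives the claim for some member of the family.

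For statement 3, report on each bundle edge the midpoint of its two possible flows, and report the other labels exactly. The error is at most $\nu/(2Q)\le\gamma$, and only path labels depend on $\tau$. The expected number of path labels is at most $17\beta N\le k/4$. With probability at least $1/2$ there are at most $k/2$ of them, and the argument for statement 2 applies.

## A.4 Proof of Theorem 3.1

The upper bound $C\sqrt m\ln^3m$ follows from Theorem 2.3 with $M=m$ and $\rho=0$.

For the bound $C\sqrt\kappa$, associate to each law the function $\Phi(y)=d_{\max}\int_0^yh^{-1}(z)\,dz$. It is $1$-strongly convex, and on $[-1,1]$ it is $\kappa$-Lipschitz and bounded by $\kappa$. Let $f$ and $\tilde f$ be two equilibria, with associated functions $\Phi$ and $\tilde\Phi$. Because $\Phi'(f)\in\operatorname{Img}(B^\top)$ and $\tilde f-f\in\ker B$,

$$\tfrac12\|\tilde f-f\|_2^2\le\sum_e\big(\Phi(\tilde f_e)-\Phi(f_e)\big).$$

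Adding the symmetric inequality gives

$$\|\tilde f-f\|_2^2\le2m\max_{[-1,1]}|\Phi-\tilde\Phi|. \tag{8}$$

By [17], the convex $1$-Lipschitz functions $[-1,1]\to[-1,1]$ can be covered by $\exp(C\zeta^{-1/2})$ sup-norm balls of radius $\zeta$, for $0<\zeta\le1$. After scaling by $\kappa$, (8) gives a set $\mathcal N$ of $\exp(O(\sqrt\kappa))$ flows such that every $f^*$ in the class has some $z^*\in\mathcal N$ with $\|z^*-f^*\|_2^2\le\gamma^2\beta m/32$.

This $z^*$ differs from $f^*$ by more than $\gamma$ on at most a fraction $\beta/32$ of the edges. With probability at least $7/8$, it is therefore within $2\gamma$ of all but $\beta N/4$ labels. Output any member of $\mathcal N$ with that property. By the Chernoff argument in A.2, no bad center has the property, except with probability $|\mathcal N|e^{-\beta N/8}$. This is at most $1/20$ for $N\ge C\sqrt\kappa$, so the total failure probability is less than $1/5$.

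For the lower bound, use the construction of A.3 with $m_0=\min\{m,\lfloor\kappa/4800\rfloor\}\ge1600$ edges. It has $k\ge\sqrt{m_0}/80$. By (7), the slope ratio is at most

$$6PQ\le\frac{6m_0^2}{8k^2}\le4800\,m_0\le\kappa .$$

Join $\lfloor m/m_0\rfloor$ copies at their central nodes, all using the same $\tau$, and add pendant edges to reach $m$. Each label still depends on at most one coordinate of $\tau$, and the copies contain more than $m/2$ edges. As in A.3, with at most $k/2$ labels, the estimator is wrong on a fraction at least $2\beta$ of those edges with probability at least $1/2$. Hence $N^*(m,\kappa)>k/2$.

## A.5 Proof of Theorem 4.2

**The cost system.** Take as *levels* the number $0$ and the numbers $\pm(\eta/a_{\max})(1+\delta)^i$ for $i=0,1,\dots$, stopping at the first $i$ for which the magnitude reaches $2M/a_{\min}$. List them as $y_1<\dots<y_J$, where $J=O\big(\delta^{-1}(1+\ln(\alpha M/\eta))\big)$. For each edge $e$ and integer $i$, define

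$$n_{e,j}=\lfloor a_ey_j/\eta\rfloor,\qquad\chi_e(i)=\min\{j:n_{e,j}\ge i\},$$

with $\chi_e(i)=J+1$ if the set is empty. Each $\chi_e$ is nondecreasing.

Index the $K=q(J+1)$ coordinates of $H$ by pairs $(\sigma,j)$, where $\sigma$ is a type and $1\le j\le J+1$. Set $H(0)=0$. When the flow on an edge $e$ of type $\sigma$ rises from $i-1$ to $i$, let coordinate $(\sigma,\chi_e(i))$ rise by one, with the other coordinates unchanged. This defines $H$ as a sum of single-edge terms, with $\|H(g)\|_\infty\le\|g\|_1$. It does not depend on $h$ or $x$.

**The rounded flow.** Given $\tilde f=[a]h(z)$ with $z=B^\top x$, round $\tilde f_e/a_e$ toward zero to a level $y_{j(e)}$, and put $g_e=n_{e,j(e)}$. Then

$$|\eta g_e-\tilde f_e|\le\delta|\tilde f_e|+2\eta ,$$

which sums to the required error bound.

**Optimality.** Let $z^+=1+\max_ez_e$, and choose $\zeta\in(0,1)$ smaller than every positive difference $z_e-z_{e'}$. Define

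$$\theta_{\sigma,j}=\min\Big(\{z^+\}\cup\{z_e:e\text{ has type }\sigma,\ j(e)\ge j\}\Big)-\zeta ,$$

which is nondecreasing in $j$. Within a type, $j(e)$ is a nondecreasing function of $z_e$, because the law is nondecreasing. So for an edge $e$ of type $\sigma$, we have $\theta_{\sigma,j}<z_e$ when $j\le j(e)$ and $\theta_{\sigma,j}>z_e$ when $j>j(e)$. Since $\chi_e(g_e)\le j(e)<\chi_e(g_e+1)$,

$$\theta_{\sigma,\chi_e(g_e)}<z_e<\theta_{\sigma,\chi_e(g_e+1)}. \tag{9}$$

Consider $c=\lambda\theta^\top H+w$ with $\lambda>0$. Its increments on edge $e$ are

$$c_e(i)-c_e(i-1)=\lambda\theta_{\sigma,\chi_e(i)}+2i-1-2\xi_e ,$$

which increase strictly with $i$. Since $w$ is injective, two distinct integer flows have equal cost for at most one $\lambda$. Hence $c$ is admissible for all but countably many $\lambda$. For large $\lambda$, (9) shows that $g_e$ minimizes $c_e(i)-\lambda z_ei$ for every $e$. Thus $g$ minimizes $c(g)-\lambda x^\top Bg$ over all integer flows, and so it is $c$-optimal.

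## A.6 Proof of Theorem 4.3

**Residual graphs.** Fix an admissible cost $c$ and a root node $o$. The *residual graph* of an integer flow $g$ has two arcs for each edge $e$. The arc from tail to head has length $c(g+\mathbb 1_e)-c(g)$, and the opposite arc has length $c(g-\mathbb 1_e)-c(g)$. *Pushing* along an arc adds the corresponding $\pm\mathbb 1_e$ to $g$, and transfers one unit of divergence from the start of the arc to its end.

By strict convexity, opposite arcs have positive total length, and a push strictly lengthens the arc used. After the push, the length of the opposite arc is the negative of the used arc's former length. The length of a simple path equals the change in cost from pushing along it. By injectivity, distinct simple paths with the same start and end have distinct lengths.

Call $x\in\mathbb R^{\mathcal V}$ a *certificate* for $g$ if every arc $v\to v'$ has length at least $x_{v'}-x_v$. We need four facts, of which the first three are standard [9].

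(F1) *A flow is $c$-optimal if and only if it has a certificate.* A flow with certificate $x$ minimizes $c(g)-x^\top Bg$ edge by edge. Conversely, a $c$-optimal flow has no negative residual cycle, so the shortest-path distances give two certificates, $\operatorname{dist}_g(o,\cdot)$ and $-\operatorname{dist}_g(\cdot,o)$.

(F2) *For a $c$-optimal flow, pushing along any portion of a shortest path from $o$, or to $o$, preserves the corresponding certificate.* The arcs used satisfy their certificate inequalities with equality. After the push they are longer, and their opposites satisfy the inequalities with equality.

(F3) *Any two $c$-optimal flows satisfy $\|g-g'\|_\infty\le\frac12\|Bg-Bg'\|_1$.* Orient the support of $g'-g$ according to its signs. If it contained a directed cycle with unit circulation $\psi$, convexity would give $c(g+\psi)+c(g'-\psi)\le c(g)+c(g')$. This contradicts optimality and injectivity. Hence $g'-g$ decomposes into $\frac12\|Bg-Bg'\|_1$ simple unit paths.

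(F4) *An optimal flow is determined by $Bg$ and $H(g)$, without knowledge of its cost.* Suppose that $g$ and $g'$ are optimal, possibly for different costs, and share both vectors. Optimality of $g$ gives $w(g)\le w(g')$, and optimality of $g'$ gives the reverse inequality. Since $w$ is injective, $g=g'$.

**Setup.** Put $\Lambda=2^{-15}L$ and $R=2^{-28}kL=2^{-13}k\Lambda$. Let $W$ be the set of endpoints of $S$, so that $|W|\le2k$, and fix the root $o\in W$. Given a shift $\omega\in\{0,\dots,L-1\}^S$, call an integer a *mark* of $e\in S$ if it is congruent to $\omega_e$ modulo $L$.

Steps 1 and 2 apply to any $\omega$ and any $c$-optimal flow $g$ with $\|g\|_1\le A$ and $\|Bg-b\|_1\le R$. Step 3 chooses $\omega$.

**Step 1: moving the imbalance to $W$.** Let $r$ denote the current value of $Bg-b$. If $r_v>0$ for some $v\notin W$, push along the shortest path from $v$ to $o$, stopping at its first node in $W$. If $r_v<0$ for some $v\notin W$, push along the part of the shortest path from $o$ to $v$ that begins at its last node in $W$.

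Each push preserves $c$-optimality by (F1) and (F2). It uses no edge of $S$, since each edge used has an endpoint outside $W$. It reduces $\sum_{v\notin W}|r_v|$ by one and does not increase $\|r\|_1$. We therefore reach a $c$-optimal flow $g^1$ that agrees with $g$ on $S$, such that $r=Bg^1-b$ is supported on $W$ and $\|r\|_1\le R$.

**Step 2: moving chips until they are blocked.** Define $D\in\mathbb Z^{\mathcal V}$ by

$$D_v=\Lambda\big(1+\lfloor|r_v|/\Lambda\rfloor\big)\quad(v\in W),\qquad D_v=0\quad(v\notin W).$$

Then $D_v\ge|r_v|$ for all $v$, and $\|D\|_1\le2k\Lambda+R\le3k\Lambda$. For an integer flow $g'$, call

$$s(g')=Bg'-b+D$$

its vector of *chips*. Its entries always sum to $\|D\|_1$.

For each $e\in S$, choose a closed interval $I_e$ between consecutive marks that contains $g_e$. Let $\mathcal X$ be the set of $c$-optimal flows $g'$ with $s(g')\ge0$ and $g'_e\in I_e$ for all $e\in S$. This set contains $g^1$. It is finite, because there are finitely many chip vectors and each determines at most one $c$-optimal flow. Choose $g'\in\mathcal X$ to maximize

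$$\sum_{v\in\mathcal V}\operatorname{dist}_{g'}(v,o). \tag{10}$$

Let $U$ be the set of nodes $v\ne o$ with $s_v(g')\ge1$. For $v\in U$, let $e(v)$ be the edge carrying the first arc of the shortest path from $v$ to $o$. We claim that

$$e(v)\in S\quad\text{and}\quad g'_{e(v)}\text{ is a mark of }e(v). \tag{11}$$

Suppose not, and push along this arc to obtain $g''$. Then $g''\in\mathcal X$: optimality is preserved, $v$ has a chip to give up, and no flow on $S$ leaves its interval. By (F2), $-\operatorname{dist}_{g'}(\cdot,o)$ remains a certificate, so no distance to $o$ decreases.

The distance from $v$ strictly increases. Indeed, a simple path from $v$ cannot use the opposite arc, which ends at $v$. If it uses the pushed arc, then it has become strictly longer. If it avoids that arc, then its length is unchanged and it differs from the former unique shortest path. In both cases its new length exceeds $\operatorname{dist}_{g'}(v,o)$. This contradicts the maximality of (10) and proves (11).

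The edges $e(v)$ are distinct for distinct $v\in U$. Otherwise, two opposite arcs would each begin a shortest path to $o$, and their lengths would sum to zero.

Finally, $|g'_e-g_e|\le L$ on $S$, and

$$\|Bg'-Bg\|_1\le\|s(g')\|_1+\|D\|_1+R\le7k\Lambda .$$

By (F3), $\|g'-g\|_\infty\le mL$, so that

$$\|H(g')\|_\infty\le\|g'\|_1\le A+m^2L. \tag{12}$$

**Step 3: counting the blocked flows.** A *description of size $t$* consists of

1. a vector $D$ supported on $W$, with $D_v=\Lambda(1+n_v)$ for $v\in W$, where the $n_v$ are nonnegative integers with sum at most $R/\Lambda$;

2. a vector $\bar H\in\mathbb Z^K$ with $\|\bar H\|_\infty\le A+m^2L$; and

3. a set $T\subset S$ of $t$ edges, together with an endpoint $v_e$ and a positive integer $s_e$ for each $e\in T$, such that $\sum_{e\in T}s_e\le3k\Lambda$.

It *describes* an optimal flow $g'$ if $H(g')=\bar H$ and, for some integer $s_0$,

$$Bg'=b-D+\sum_{e\in T}s_e\mathbb 1_{v_e}+s_0\mathbb 1_o .$$

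Since divergences sum to zero, $s_0$ is determined. By (F4), a description describes at most one flow. Neither the set of descriptions nor the flows they describe depend on $\omega$.

Call a description *live* if it describes a flow $g'$ for which $g'_e$ is a mark for every $e\in T$. By (11) and (12), the flow produced in Step 2 has a live description, with $T=\{e(v):v\in U\}$.

Now draw $\omega$ uniformly. A fixed description of size $t$ is live with probability at most $L^{-t}$. We use the inequality

$$\sum_{t\ge0}\frac{y^t}{(t!)^2}\le e^{2\sqrt y},\qquad y\ge0 .$$

With $j=\lfloor R/\Lambda\rfloor\le2^{-13}k$, the number of choices in item 1 is at most

$$\binom{2k+j}{j}=\sum_{t\ge0}\binom{2k}{t}\binom jt\le e^{2\sqrt{2kj}}\le e^{k/32}.$$

Item 2 has at most $(2A+2m^2L+1)^K$ choices. The choices in item 3, weighted by the bound on the probability of being live, contribute at most

$$\sum_{t\ge0}\binom kt2^t\binom{3k\Lambda}{t}L^{-t}\le\sum_{t\ge0}\frac{(6k^2\Lambda/L)^t}{(t!)^2}\le\exp\Big(2k\sqrt{6\cdot2^{-15}}\Big)\le e^{k/32}.$$

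The expected number of live descriptions is therefore at most the right-hand side of (5). Fix a shift $\omega$ for which their number is no larger, and let $\mathcal C$ be the set of flows they describe. Steps 1 and 2, applied with this shift, place every flow $g$ in the statement within $L$ of a member of $\mathcal C$ on all of $S$.
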